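# An Elementary Proof of the Data-dependent Generalization Bound for the Qini Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betlei, Diemert and Amini gave a uniform lower bound on the expected Qini coefficient, written as an affine combination of two bipartite ranking risks. Their proof rests on a Talagrand-type inequality obtained by the entropy method. We prove the bound from scratch, with smaller constants, by a short induction on the sample size. The same induction gives Bousquet's inequality for bounded functions. The original statement is abbreviated, and we make three conventions explicit: the variance is that of the pairwise loss, the complexity includes the symmetrization factor 2, and the sample size of a group is that of its smaller class. Examples show that each convention is needed.

## Outline

1. Problem formulation
2. Current methods
3. Proposed contributions
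4. Examples
5. Conclusion

## 1. Problem formulation

### Data

A randomized experiment produces i.i.d. triples $(X_i,Y_i,T_i)$, with binary outcome $Y_i$ and binary treatment $T_i$ independent of $X_i$. Following [1], let $S^T$ be the treated sample and $S^C$ the control sample **with reverted labels**. Group $g\in\{T,C\}$ has $n_+^g$ positives and $n_-^g$ negatives.

We condition throughout on the treatments and labels, and assume that the four counts are nonzero. The feature vectors are then independent, with law $\mathcal D_+^g$ for the positives of group $g$ and $\mathcal D_-^g$ for its negatives.

### Qini coefficient

Sort a group of $N$ points by decreasing score $f$, with positives first in case of ties. Its *gain curve* is the piecewise linear function on $[0,1]$ whose value at $k/N$ is the number of positives among the first $k$ points, divided by $N$. Let $A(f,S^g)$ be the signed area between this curve and its chord.

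For a given ordering, reverting the labels changes the sign of this area. The normalized difference between treatment and control is therefore

$$Q(f,S^T,S^C)=\frac{A(f,S^T)+A(f,S^C)}{A^*},$$

where $A^*$ is the largest value of the numerator over all orderings of the two groups.

The problem is to bound the expectation of $Q$ from below by empirical quantities, simultaneously for all $f$ in a class. Theorem 1 of [1] does this, and [2] gives the same bound for the area under the uplift curve (AUUC).

[1] Betlei, Diemert and Amini, *Data-dependent generalization bounds for the Qini coefficient and its maximization for uplift prediction*, 2019.

[2] Betlei, Diemert and Amini, *Treatment targeting by AUUC maximization with generalization guarantees*, arXiv:2012.09897, 2020.

## 2. Current methods

### Fractional covers [3]

- The proof in [1, 2] applies a concentration inequality of Ralaivola and Amini to each group.
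- That inequality combines the entropy method with Janson's fractional colouring of a dependency graph [4].
- Shao and Wu [5] extend the approach to several tasks, with AUUC among their applications.
- Drawback: it needs both the entropy method and a theory of fractionally sub-additive functions.

[3] Ralaivola and Amini, *Entropy-based concentration inequalities for dependent variables*, ICML, 2015.

[4] Janson, *Large deviations for sums of partly dependent random variables*, Random Structures & Algorithms, 2004.

[5] Shao and Wu, *Sharper risk bound for multi-task learning with multi-graph dependent data*, arXiv:2502.18167, 2025.

### Hoeffding's averaging and Bousquet's inequality [6, 7]

- This is the shortest route we know through published results.
- Hoeffding writes a two-sample statistic as an average of i.i.d. sums. Bousquet's form of Talagrand's inequality [8] then controls the supremum of each sum.
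- This route already yields the constants obtained below, so we claim no novelty for them.
- Drawback: the difficulty lies inside Bousquet's inequality. Its proof uses tensorization of entropy, a modified logarithmic Sobolev inequality, sub-additivity of the supremum, and the integration of a differential inequality [7; 9, Chapter 12].

[6] Hoeffding, *Probability inequalities for sums of bounded random variables*, JASA, 1963.

[7] Bousquet, *A Bennett concentration inequality and its application to suprema of empirical processes*, C. R. Acad. Sci. Paris, 2002.

[8] Talagrand, *New concentration inequalities in product spaces*, Invent. Math., 1996.

[9] Boucheron, Lugosi and Massart, *Concentration Inequalities*, Oxford University Press, 2013.

### Induction on coordinates [8, 10, 11]

- These methods are the nearest in spirit to the proof below.
- Talagrand, Maurey and Samson first establish an abstract inequality on a product space, for a distance to a set or an infimum convolution. Talagrand and Samson deduce bounds for suprema from it.
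- Panchenko [12] reduces concentration of suprema to Talagrand's inequality on the discrete cube.
- **Difference:** our induction runs on the supremum itself. It needs no auxiliary distance, cost function or earlier concentration theorem.

[10] Maurey, *Some deviation inequalities*, Geom. Funct. Anal., 1991.

[11] Samson, *Infimum-convolution description of concentration properties of product probability measures, with applications*, Ann. Inst. H. Poincaré Probab. Statist., 2007.

[12] Panchenko, *Symmetrization approach to concentration inequalities for empirical processes*, Ann. Probab., 2003.

## 3. Proposed contributions

- **A self-contained proof of the generalization bound for Q**
- **A short induction that replaces the entropy method in that proof**

### Generalization bound for Q

Let $\ell$ be a measurable loss with values in $[0,1]$. For a positive $x$ and a negative $x'$, put $\ell_f(x,x')=\ell(+1,f(x)-f(x'))$. The 0/1 loss gives $\ell_f(x,x')=\mathbb 1_{f(x)<f(x')}$. Define

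$$\hat R_\ell(f,S^g)=\frac1{n_+^gn_-^g}\sum_{(x,1)\in S^g}\ \sum_{(x',0)\in S^g}\ell_f(x,x'),\qquad R^g(f)=\mathbb E\,\hat R_\ell(f,S^g).$$

Write $\bar y_g$ for the fraction of positives in $S^g$, and $\lambda_g=\bar y_g(1-\bar y_g)$. We first reprove the decomposition of [1].

**Proposition 1.** *For $Q$ as defined in Section 1 and the 0/1 loss,*

$$Q(f,S^T,S^C)=\gamma-\alpha\hat R_\ell(f,S^T)-\beta\hat R_\ell(f,S^C),$$

*where $\gamma=1$, $\alpha=2\lambda_T/(\lambda_T+\lambda_C)$ and $\beta=2\lambda_C/(\lambda_T+\lambda_C)$.*

*Proof.* Consider a group of size $N$. If all positives come first, the curve and its chord enclose a triangle of area $\lambda_g/2$. Every other label sequence is reached by repeatedly moving a positive just behind the negative that follows it. Each move creates one misranked pair and lowers the area by $1/N^2$. Hence $A(f,S^g)=\lambda_g\big(\tfrac12-\hat R_\ell(f,S^g)\big)$ and $A^*=(\lambda_T+\lambda_C)/2$. ∎

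Taking expectations gives the quantity that is bounded in [1]:

$$\mathbf Q(f)=\gamma-\alpha R^T(f)-\beta R^C(f).\tag{1}$$

The Qini curve is introduced in [1] through a pooled ordering. At finite sample size that curve also depends on how the groups interleave, and sorting them separately is what makes the decomposition exact. From here on we use only (1), and allow any $\gamma\in\mathbb R$ and $\alpha,\beta\ge0$ that are fixed given the labels and treatments. This includes the population coefficients of [2].

Let $\mathcal F_r$ be a nonempty class of scoring functions such that $\operatorname{Var}\ell_f\le r$ under $\mathcal D_+^g\otimes\mathcal D_-^g$, for every $f\in\mathcal F_r$ and both groups. As usual, suprema over the class are assumed measurable, which is automatic for a countable class. Set

$$n_g=\min(n_+^g,n_-^g),\qquad \mathcal R_g=\mathcal R_g(\mathcal F_r)=\frac2{n_g}\,\mathbb E\sup_{f\in\mathcal F_r}\sum_{i=1}^{n_g}\sigma_i\,\ell_f(Z_i).\tag{2}$$

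Here the $Z_i$ are i.i.d. with law $\mathcal D_+^g\otimes\mathcal D_-^g$, and the $\sigma_i$ are independent uniform signs. The number $\mathcal R_g\ge0$ is the local Rademacher complexity. Section 4 compares it with the version defined by fractional covers.

**Theorem 1.** *In this setting, let $0<\delta<1$ and $t=\log\frac2\delta$. With probability at least $1-\delta$, every $f\in\mathcal F_r$ satisfies*

$$\mathbf Q(f)\ \ge\ \gamma-\alpha\big(\hat R_\ell(f,S^T)+\varepsilon_T\big)-\beta\big(\hat R_\ell(f,S^C)+\varepsilon_C\big),\tag{3}$$

*where*

$$\varepsilon_g=\mathcal R_g+\sqrt{\frac{2(r+2\mathcal R_g)\,t}{n_g}}+\frac{t}{3n_g}.$$

*In particular, (3) holds with $\varepsilon_g$ replaced by the larger quantity of [1],*

$$\mathcal R_g+\frac{\frac52\sqrt{\mathcal R_g}+\frac54\sqrt{2r}}{\sqrt{n_g}}\sqrt{\log\frac2\delta}+\frac{25}{48\,n_g}\log\frac2\delta.\tag{4}$$

### Concentration by induction

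The idea is to replace $\log\mathbb E\exp$ by $\mathbb E$, one variable at a time. Each replacement costs a variance term and slightly increases the coefficient of that variable. Arbitrary offsets $a_h$ absorb all the other variables.

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. Let $\mathcal H$ be a nonempty class of functions with $|h|\le1$, $\mathbb Eh(Z_1)=0$ and $\mathbb Eh(Z_1)^2\le r$, with suprema measurable as above. For $s>0$, put $\varphi=e^s-1-s$ and $\mu=s+2\varphi$. Then, for every bounded family of real numbers $(a_h)_{h\in\mathcal H}$,*

$$\log\mathbb E\exp\sup_h\Big(a_h+s\sum_{i=1}^nh(Z_i)\Big)\ \le\ nr\varphi+\mathbb E\sup_h\Big(a_h+\mu\sum_{i=1}^nh(Z_i)\Big).\tag{5}$$

*Proof.* **One variable.** Subtracting a constant from both sides, assume $\sup_h a_h=0$. Let $U=\sup_h\big(a_h/s+h(Z_1)\big)$. For every $h$,

$$0\le1-U\le1-a_h/s-h(Z_1),$$

so $\mathbb E(1-U)^2\le(1-a_h/s)^2+r$. Taking $a_h$ arbitrarily close to $0$ gives

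$$\mathbb EU^2\le r+2\,\mathbb EU.\tag{6}$$

For $u\le1$, Taylor's formula gives

$$e^{su}-1-su=u^2\int_0^s(s-w)e^{uw}\,dw\le\varphi u^2.\tag{7}$$

Using $\log x\le x-1$, then (7) and (6),

$$\log\mathbb Ee^{sU}\le s\,\mathbb EU+\varphi\,\mathbb EU^2\le r\varphi+\mu\,\mathbb EU.$$

Since $a_h\le0$ and $\mu\ge s$, we have $\mu U\le\sup_h\big(a_h+\mu h(Z_1)\big)$. This proves (5) for $n=1$.

**Induction step.** Let $\mathbb E'$ integrate over $Z_1,\dots,Z_{n-1}$, and $\mathbb E_n$ over $Z_n$. Put

$$G=\sup_h\Big(a_h+\mu\sum_{i<n}h(Z_i)+s\,h(Z_n)\Big),\qquad L=\log\mathbb E_ne^G.$$

Fix $Z_n$ and apply the case $n-1$ with offsets $a_h+s\,h(Z_n)$. Exponentiating and integrating over $Z_n$, we find that the left side of (5) is at most

$$(n-1)r\varphi+\log\mathbb E_ne^{\mathbb E'G}.$$

By Jensen's inequality, $\mathbb E_ne^{\mathbb E'(G-L)}\le\mathbb E'\mathbb E_ne^{G-L}=1$. As $\mathbb E'L$ is a constant, this says

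$$\log\mathbb E_ne^{\mathbb E'G}\le\mathbb E'L.$$

Finally, the one-variable case with offsets $a_h+\mu\sum_{i<n}h(Z_i)$ gives

$$L\le r\varphi+\mathbb E_n\sup_h\Big(a_h+\mu\sum_{i\le n}h(Z_i)\Big).$$

Combining the last three displays proves (5). ∎

With zero offsets and $W=\sup_h\sum_ih(Z_i)$, inequality (5) reads

$$\log\mathbb Ee^{sW}\le s\,\mathbb EW+(nr+2\,\mathbb EW)(e^s-1-s).\tag{8}$$

This is Bousquet's inequality [7] for functions bounded by 1, with its exact constants.

Several ingredients are classical. Inequality (7) is the scalar step in Bennett's inequality. An estimate of the form (6) underlies the known bound $\operatorname{Var}W\le nr+2\mathbb EW$ [9, Chapter 11]. Carrying offsets through an induction is familiar from proofs of the Rademacher contraction principle [13]. What we have not seen before is the hypothesis (5), whose two coefficients $s$ and $\mu$ let these ingredients prove (8) directly.

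[13] Meir and Zhang, *Generalization error bounds for Bayesian mixture algorithms*, JMLR, 2003.

### Proof of Theorem 1

The remaining steps are standard, and we give them in full. Fix a group and drop its index. Let $n=\min(n_+,n_-)$ and $m=\max(n_+,n_-)$, and put

$$h_f=R(f)-\ell_f,\qquad \Delta=\sup_{f\in\mathcal F_r}\big(R(f)-\hat R_\ell(f,S)\big),\qquad W=\sup_{f\in\mathcal F_r}\sum_{i=1}^nh_f(Z_i),$$

with the $Z_i$ as in (2). The functions $h_f$ satisfy the assumptions of Lemma 1.

**Averaging, as in [6].** For $j=1,\dots,m$, pair the $i$-th point of the smaller class with point $i+j \pmod m$ of the larger class. These $m$ matchings partition the $nm$ positive–negative pairs, and each consists of $n$ i.i.d. pairs. Thus $n\Delta\le\frac1m\sum_jW_j$, where each $W_j$ has the law of $W$. By convexity of the exponential,

$$\mathbb Ee^{sn\Delta}\le\mathbb Ee^{sW}.\tag{9}$$

**Symmetrization.** Let $(Z_i')$ be an independent copy of $(Z_i)$. By Jensen's inequality and the symmetry between $Z_i$ and $Z_i'$,

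$$\mathbb EW\le\mathbb E\sup_f\sum_i\big(\ell_f(Z_i')-\ell_f(Z_i)\big)=\mathbb E\sup_f\sum_i\sigma_i\big(\ell_f(Z_i')-\ell_f(Z_i)\big)\le n\mathcal R.\tag{10}$$

**Markov's inequality.** Let $v=r+2\mathcal R$. For $0<s<3$, inequalities (8)–(10) and $k!\ge2\cdot3^{k-2}$ for $k\ge2$ give

$$\log\mathbb Ee^{sn(\Delta-\mathcal R)}\le nv(e^s-1-s)\le\frac{nvs^2}{2(1-s/3)}.$$

Write $1/s=1/3+b$ with $b>0$. By Markov's inequality, with probability at least $1-e^{-t}$,

$$\Delta-\mathcal R\le\frac{vs}{2(1-s/3)}+\frac t{ns}=\frac v{2b}+\frac{bt}n+\frac t{3n}.$$

Choose $b=\sqrt{nv/(2t)}$, or let $b\downarrow0$ if $v=0$. This gives $\Delta\le\varepsilon_g$ with probability at least $1-\delta/2$.

By the union bound, this holds for both groups with probability at least $1-\delta$. Substituting in (1), with $\alpha,\beta\ge0$, proves (3). The version (4) follows from $\sqrt{2(r+2\mathcal R_g)}\le\sqrt{2r}+2\sqrt{\mathcal R_g}$ and $\frac13\le\frac{25}{48}$. ∎

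## 4. Examples

This section is not needed for the proof. It checks our conventions against the statements in [1, 2].

### Fractional covers

In [2], the complexity is defined through sets $C_j$ of pairs and weights $\omega_j\ge0$. The pairs within each set share no point, and every pair receives total weight 1. Put $\rho_k=\mathbb E\sup_f\sum_{i\le k}\sigma_i\ell_f(Z_i)$. In our normalization, that complexity is

$$\frac2{nm}\sum_j\omega_j\,\rho_{|C_j|}.$$

For $1\le k\le n$, a sum of $n$ terms is $n/k$ times the average of its $k$-term subsums, so $\rho_k\ge k\rho_n/n$. Since $|C_j|\le n$ and $\sum_j\omega_j|C_j|=nm$, the display is at least $2\rho_n/n=\mathcal R$. Equality holds for the matchings used above. Theorem 1 therefore implies the bound for every fractional cover.

### Variance and sample size

Give the two groups the same laws and counts, so that $\alpha=\beta=1$. Take a single function $f$, equal to $0$ on positives and to $\pm\eta$ with equal probabilities on negatives. For the 0/1 loss, the complexities vanish and

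$$Q-\mathbf Q=1-B/n_-,\qquad B\sim\operatorname{Bin}(2n_-,\tfrac12).$$

By the central limit theorem, this exceeds $(2n_-)^{-1/2}$ with probability above $0.15$ for large $n_-$. Take $\delta=0.1$.

- **The variance must be that of the loss.** Suppose $r$ bounded only the variance of the score. With $n_+=n_-$, $\eta=1/n_-$ and $r=\eta^2$, the quantity (4) would be $O(1/n_-)$, and the bound would fail.
- **The count must be that of the smaller class.** The statement in [1] writes $n_+^g$, and [2] explains that the rarer class determines the rate. With $n_+=100n_-$ and $r=1/4$, using $n_+$ in (4) would give a total allowance below $\frac12(2n_-)^{-1/2}$ for large $n_-$. The bound would again fail.

### Normalization of the complexity

The complexity is not defined in [1], and the formula in [2] has no factor 2. That formula agrees with ours when it is applied to the $\pm1$-coded loss $2\ell_f-1$. For the loss $\ell_f$ itself the factor is needed, and it appears in [5, Theorem 1].

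To see this, let the positives be uniform on $[0,1]$ and the negatives uniform on $[2,3]$, in both groups. Take the functions $f_E(x)=x+4\cdot\mathbb 1_E(x)$, where $E\subset[0,1]$ is a finite union of rational intervals of total length at most $1/4$. Every function has 0/1 risk at least $3/4$ and loss variance at most $1/4$. On every sample, some function has zero empirical risk in both groups.

Without the factor 2, the complexity is at most $\mathbb E\max(\sigma_1,0)=1/2$. As the counts grow, the bound would assert $3/4\le1/2+o(1)$.

## 5. Conclusion

- Under the conventions of Section 3, the Qini bound of [1] has a complete elementary proof. The constants $\frac52,\frac54,\frac{25}{48}$ can be taken to be $2,1,\frac13$.
- The concentration step consists of a second-moment estimate for one variable and an induction by Jensen's inequality. It uses no entropy, differential inequality or cited concentration theorem.
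- Lemma 1 is not specific to ranking. It proves Bousquet's upper-tail inequality for bounded i.i.d. empirical processes in general.
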